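\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Short Proof of the Functional Central Limit Theorem for Sample-averaged Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals in reinforcement learning rest on limit theorems for the learning algorithm. Panda, Liu, and Xiang gave a functional central limit theorem (FCLT) for sample-averaged Q-learning, in which each update uses a batch of observations whose size may grow with time. We give a short proof of their theorem. It has one lemma, an almost sure error bound obtained from Hoeffding's lemma and the convexity of the exponential function. Summation by parts then reduces the theorem to the FCLT for bounded martingale differences. For step sizes of order $t^{-\rho}$ and batch sizes of order $t^{\beta}$, the argument covers all $0<\rho<1$ and $0\le\beta<1$, which contains the original range $1/2<\rho<1$, $0\le\beta<2\rho-1$. An example shows that uniqueness of the optimal policy, which the original proof also uses, cannot simply be dropped.
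\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent estimates the values of its actions from random rewards and transitions. Anyone who acts on these estimates needs to know how much of the difference between two of them could be due to chance. Confidence intervals for the optimal Q-values answer this question.

A central limit theorem for the averaged iterates yields such intervals once the limiting covariance has been estimated. A functional central limit theorem (FCLT) describes the whole path of partial sums, and allows the covariance to be cancelled by random scaling \cite{lee}. Panda, Liu, and Xiang \cite{plx} developed this approach for sample-averaged Q-learning with growing batches. Their main result, \cite[Theorem~1]{plx}, identifies the limit of the partial sums as a time-changed Brownian motion.

Their proof linearizes the recursion, solves it by products of matrices, and shows that the resulting weighted sum of noise terms is uniformly close to a martingale. It uses eleven lemmas, together with the Robbins--Siegmund theorem and the inequalities of Burkholder and Rosenthal. We show that the recursion never has to be solved. This paper makes two contributions.

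\begin{enumerate}
\item We prove the FCLT from a single scalar induction and a summation by parts. The outside tools are Hoeffding's lemma and the martingale FCLT for bounded increments. There are no matrix products, auxiliary recursions, or maximal inequalities, and no linearization error has to be estimated.
\item The same proof removes the restrictions $\rho>1/2$ and $\beta<2\rho-1$. It also shows how the conclusion can fail when optimal actions are tied.
\end{enumerate}

Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:results} states the theorem, outlines the proof, and recalls the application to inference. Section~\ref{sec:ties} contains the example with ties. Complete proofs are in the appendix.

\section{Related Works}\label{sec:related}

Three lines of work bear on our proof: functional limits for averaged stochastic approximation, summation by parts, and error bounds for contractive recursions.

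Polyak and Juditsky \cite{pj} analyze averaged iterates through sums of products of the linearized update matrices. Lee et al.\ \cite{lee} extend that analysis to an FCLT for stochastic gradient descent. Li et al.\ \cite{li} prove the FCLT for single-sample synchronous Q-learning, assuming only fourth moments of the rewards, by splitting the partial-sum process into six terms. Their hardest term is a sum of martingale differences whose matrix weights depend on the endpoint of the sum. The proof in \cite{plx} meets the same term and treats it with estimates from Liu, Chen, and Shang \cite{lcs}. More recently, Liu \cite{xliu} considers asynchronous Q-learning. Li, Liang, and Zhang \cite{llz} obtain rates in the FCLT, keeping the matrix weights and taking moment bounds on the iterates as a hypothesis. Panda et al.\ \cite{pllx} study constant steps and batches, with partial sums centered at the stationary mean.

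Dividing the recursion by the step size and summing by parts is a classical alternative. It appears in Pelletier \cite{pelletier}, Bach and Moulines \cite{bm}, and Lauand and Meyn \cite{lm}, and we borrow it from this literature. It is also well known that the Bellman operator is affine near its fixed point when the optimal policy is unique; see, for example, Devraj and Meyn \cite{dm}. To obtain a functional limit from these two facts, one needs a sufficiently strong bound on the iterates along the whole trajectory.

Such bounds must deal with the maximum norm, which is not smooth. Wainwright \cite{wainwright} and Chandak \cite{chandak} compare the iterates with an auxiliary recursion that averages the noise. Chen, Maguluri, and Zubeldia \cite{cmz} smooth the norm by a Moreau envelope and construct an exponential supermartingale. Exponential drift bounds in general go back at least to Hajek \cite{hajek}, and controlling a maximum by a sum of exponentials is familiar from Spencer \cite{spencer}. The argument in \cite{plx} works in the Euclidean norm instead, through a monotonicity inequality that does not hold in general.\footnote{Lemma A.3.2 of \cite{plx} bounds $(Q-Q^*)^\top H(Q)$ below by a positive multiple of $\|Q-Q^*\|_2^2$, where $H$ is defined in Section~\ref{sec:setup}. Take one state, two actions of which the first is optimal, $\gamma=0.9$, and $Q-Q^*=(1,0.45)$. Then $H(Q)=(0.1,-0.45)$, and the inner product is negative.}

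Our proof differs from these in how the trajectory bound is obtained. The mean Q-learning update is a convex combination, so the exponential moment of each coordinate can be bounded directly by convexity. Neither smoothing nor a comparison process is needed. The rate itself is of a familiar kind. What we offer is its short derivation, and the observation that it replaces all the other estimates on the iterates in \cite{plx}.

\section{Problem Setup}\label{sec:setup}

Consider a Markov decision process with finite state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $P$, and discount factor $\gamma\in[0,1)$. We view Q-functions as vectors in $\R^D$, where $D=|\mathcal S\times\mathcal A|$, and write $\|\cdot\|$ for the maximum norm.

One \emph{draw} consists of a reward $R(s,a)$ and a next state $S'(s,a)\sim P(\cdot\mid s,a)$ for each pair $(s,a)$. It defines the random map
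\[
F(Q)(s,a)=R(s,a)+\gamma\max_{a'}Q(S'(s,a),a').
\]
The Bellman operator is $\cT Q=\E F(Q)$. Both $F$ and $\cT$ are $\gamma$-Lipschitz for $\|\cdot\|$, and the optimal Q-function $Q^*$ is the unique fixed point of $\cT$. We write
\[
H(Q)=Q-\cT Q,\qquad \Sigma(Q)=\operatorname{Cov}F(Q).
\]

At step $t\ge1$, sample-averaged Q-learning takes $B_t$ fresh independent draws $F_{t,1},\dots,F_{t,B_t}$ and sets
\begin{equation}\label{eq:update}
Q_{t+1}=(1-\eta_t)Q_t+\eta_t\widehat{\cT}_tQ_t,
\qquad
\widehat{\cT}_tQ=\frac1{B_t}\sum_{k=1}^{B_t}F_{t,k}(Q).
\end{equation}
The starting point $Q_1$ is an arbitrary fixed vector; an independent random start is handled by conditioning on it. This is the synchronous algorithm, which \cite{plx} names as the subject of its analysis. The update displayed there can also be read as changing one randomly chosen pair per step, and Appendix~\ref{app:one} covers that reading as well.

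Let $\Delta_t=Q_t-Q^*$ and $\zeta_t=\widehat{\cT}_tQ_t-\cT Q_t$, and let $\E_t$ denote expectation given everything sampled before step $t$. Then
\begin{equation}\label{eq:rec}
\Delta_{t+1}=\Delta_t-\eta_tH(Q_t)+\eta_t\zeta_t,
\qquad
\E_t\zeta_t=0,
\qquad
\E_t\zeta_t\zeta_t^\top=B_t^{-1}\Sigma(Q_t).
\end{equation}

\section{Asymptotic Results}\label{sec:results}

We first state the FCLT and outline its proof, and then recall how it gives confidence intervals.

\subsection{Functional Central Limit Theorem}

Let $\pi^*$ be an optimal policy, let $\Pi^{\pi^*}$ be the matrix with $(\Pi^{\pi^*}Q)(s)=Q(s,\pi^*(s))$, and put $G=I-\gamma P\Pi^{\pi^*}$. Since $P\Pi^{\pi^*}$ is a stochastic matrix, every eigenvalue of $G$ lies within distance $\gamma$ of $1$. Thus $G$ is invertible, and the Hurwitz condition on $-G$ assumed in \cite{plx} holds automatically.

\begin{assumption}\label{a1}
(i) All rewards lie in $[0,1]$. (ii) The optimal policy is unique, that is, $Q^*(s,\cdot)$ has a single maximizer for every $s$.
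\end{assumption}

\begin{assumption}\label{a2}
(i) $\eta_t=\eta t^{-\rho}$, where $\eta>0$ and $0<\rho<1$. (ii) $B_t=B\lceil t^\beta\rceil$, where $B$ is a positive integer and $0\le\beta<1$.
\end{assumption}

Assumption~\ref{a2} is weaker than its counterpart in \cite{plx}. Assumption~\ref{a1}(ii) is not displayed among the hypotheses there, but it is invoked in the proof of \cite[Lemma~A.2]{plx}, and Section~\ref{sec:ties} shows that some such condition is necessary. We use it in one way only. Strict inequalities survive small perturbations, so $\pi^*$ is greedy for every $Q$ near $Q^*$, and therefore
\begin{equation}\label{eq:linear}
H(Q)=G(Q-Q^*)\quad\text{in a neighborhood of }Q^*.
\end{equation}
Nothing is lost if one assumes instead the conclusion of that lemma, $H(Q^*+v)-Gv=O(\|v\|^2)$. For small $v$ only optimal actions can attain the maxima in $\cT(Q^*+v)$, so the left side is positively homogeneous of degree one near $0$. The quadratic bound then forces \eqref{eq:linear}.

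For $r\in[0,1]$, define
\[
m_T^2=\sum_{t=1}^TB_t^{-1},\qquad
\widehat M(r)=\frac1{m_T}\sum_{t=1}^{\lceil rT\rceil}(Q_t-Q^*),\qquad
M_\beta(r)=(1-\beta)^{1/2}\int_0^ru^{-\beta/2}\,dM(u),
\]
where $M$ is a standard $D$-dimensional Brownian motion. The process $M_\beta$ is continuous, centered, and Gaussian, with independent increments and covariance $r^{1-\beta}I$ at time $r$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and \ref{a2} hold, and put $\Sigma=\Sigma(Q^*)$ and $\Omega=G^{-1}\Sigma G^{-\top}$. Then, as $T\to\infty$,
\[
\widehat M\Rightarrow\Omega^{1/2}M_\beta .
\]
When $\beta=0$, the limit is $\Omega^{1/2}M$.
\end{theorem}

The symbol $\Rightarrow$ means weak convergence of the linearly interpolated paths in $C([0,1],\R^D)$. All our summands are bounded by a constant. Rounding $rT$ up, rounding it down, and interpolating therefore give processes that differ uniformly by $O(1/m_T)$, and we pass freely between them.

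Two details of the covariance differ from the printed statement in \cite{plx}. The transpose in $\Omega$ is omitted there, and is needed because $G$ is not symmetric in general. Also, $\Sigma$ is computed there as a reward covariance plus a transition covariance. Our $\Sigma$ reduces to that sum when rewards and next states are independent.

\subsubsection{Proof Sketch}
The only estimate on the iterates is Lemma~\ref{lem:rate}, which gives $\|\Delta_t\|=O(t^{-(\rho+\beta)/2}\log t)$ almost surely. It implies two claims, neither of which needs a unique optimal policy.

\smallskip\noindent\textbf{Claim 1:} Under Assumptions~\ref{a1}(i) and \ref{a2}, almost surely,
\[
\sum_{t=1}^nH(Q_t)=\sum_{t=1}^n\zeta_t+o(m_n).
\]

\noindent\textbf{Claim 2:} Under Assumptions~\ref{a1}(i) and \ref{a2},
\[
\frac1{m_T}\sum_{t=1}^{\lceil rT\rceil}\zeta_t\Rightarrow\Sigma^{1/2}M_\beta(r).
\]

Claim 1 follows on dividing the recursion \eqref{eq:rec} by $\eta_t$ and summing by parts. Because it holds along almost every path, uniformity in $r$ requires no further work. Claim 2 is a direct application of the martingale FCLT. Finally, \eqref{eq:linear} gives $H(Q_t)=G\Delta_t$ for all but finitely many $t$, which turns the two claims into the theorem. The restriction $\beta<2\rho-1$ arises in \cite{plx} from bounding $H(Q_t)-G\Delta_t$ by a multiple of $\|\Delta_t\|^2$, and it disappears once this difference is seen to be eventually zero. Appendices~\ref{app:main} and \ref{app:lemma} give the full proof.

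Taking $r=1$ recovers the limit law of the average $\bar Q_T=T^{-1}\sum_{t=1}^TQ_t$.

\begin{corollary}
Under Assumptions~\ref{a1} and \ref{a2}, $Tm_T^{-1}(\bar Q_T-Q^*)$ converges in law to $N(0,\Omega)$.
\end{corollary}

\subsection{Online Inference via Random Scaling}

The confidence intervals of \cite{plx} remain valid in the larger range of exponents. For a coordinate $j$, let
\[
\widehat V_{T,j}=\frac1T\sum_{n=1}^T\Bigl\{\frac1{m_T}\sum_{t=1}^n\bigl(Q_t(j)-\bar Q_T(j)\bigr)\Bigr\}^2 .
\]

\begin{theorem}\label{thm:rs}
Let Assumptions~\ref{a1} and \ref{a2} hold, let $\Omega_{jj}>0$, and let $W$ be one coordinate of $M_\beta$. Then, in law,
\[
\frac{T\{\bar Q_T(j)-Q^*(j)\}}{m_T\widehat V_{T,j}^{1/2}}
\longrightarrow
\kappa_\beta:=\frac{W(1)}{\bigl(\int_0^1\{W(r)-rW(1)\}^2\,dr\bigr)^{1/2}} .
\]
\end{theorem}

The limit depends only on $\beta$, and simulated quantiles are tabulated in \cite{plx}. Appendix~\ref{app:rs} recalls the standard deduction from Theorem~\ref{thm:main}.

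\section{An Example with Tied Actions}\label{sec:ties}

Take one state, two actions with independent Bernoulli$(1/2)$ rewards, and any $\gamma\in(0,1)$. The rewards are bounded and $-G$ is Hurwitz for either optimal action. We show that $\widehat M(1)$ is nevertheless not tight, for any schedule in Assumption~\ref{a2}.

Put $u_t=\Delta_t(1)+\Delta_t(2)$ and $d_t=\Delta_t(1)-\Delta_t(2)$. Here $H(Q_t)(a)=\Delta_t(a)-\gamma\max_{a'}\Delta_t(a')$, so the two coordinates of $H(Q_t)$ have difference $d_t$ and sum $(1-\gamma)u_t-\gamma|d_t|$. Since $\Sigma=I/4$, Claims 1 and 2 give
\[
\frac1{m_T}\sum_{t=1}^{\lceil rT\rceil}d_t\Rightarrow\frac{W(r)}{\sqrt2},
\qquad
\frac{1-\gamma}{m_T}\sum_{t=1}^Tu_t=\frac{\gamma}{m_T}\sum_{t=1}^T|d_t|+O_P(1),
\]
with $W$ as in Theorem~\ref{thm:rs}. Fix $k$ and split $[0,1]$ at the points $(j/k)^{1/(1-\beta)}$. By the triangle inequality on each piece, $m_T^{-1}\sum_{t\le T}|d_t|$ is bounded below by a variable that converges in law to $(2k)^{-1/2}\sum_{j=1}^k|N_j|$, where the $N_j$ are independent standard normals. This limit tends to infinity in probability as $k\to\infty$. Hence $m_T^{-1}\sum_{t\le T}|d_t|\to\infty$ in probability. The same is then true of $m_T^{-1}\sum_{t\le T}u_t$, which is the sum of the coordinates of $\widehat M(1)$.

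For a constant step size, Zhang and Xie \cite{zx} establish the related fact that ties can produce a bias of the order of the square root of the step size.

\section{Conclusion}

The FCLT for sample-averaged Q-learning follows from one exponential moment bound, a summation by parts, and the martingale FCLT. The step-size and batch exponents can be chosen independently of each other. The proof relies on bounded rewards and on the exact local linearity of the tabular Bellman operator. Heavy-tailed rewards would require a replacement for the exponential moments, and a smooth nonlinear operator would bring back a linearization error.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two textbook results.

\smallskip\noindent\emph{Hoeffding's lemma} \cite{hoeffding}. If $X$ takes values in an interval of length $\ell$, then $\E e^{u(X-\E X)}\le e^{u^2\ell^2/8}$ for all real $u$.

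\smallskip\noindent\emph{Martingale FCLT} \cite[Chapter~7, Theorem~1.4]{ek}. For each $T$, let $(Z_{T,t})_{t\ge1}$ be martingale differences in $\R^D$, bounded by a constant that tends to $0$ as $T\to\infty$. Suppose that, for every $r\ge0$, the sum of their conditional covariances over $t\le rT$ converges in probability to $C(r)$, where $C$ is deterministic and continuous. Then $\sum_{t\le rT}Z_{T,t}$ converges weakly to the continuous centered Gaussian process with independent increments and covariance $C(r)$.

\smallskip
The iterates are bounded. Indeed, $\|F(Q)\|\le1+\gamma\|Q\|$, so \eqref{eq:update} gives $\|Q_{t+1}\|\le\max\{\|Q_t\|,(1-\gamma)^{-1}\}$ whenever $\eta_t\le1$. Only finitely many steps have $\eta_t>1$. Hence there is a deterministic $K\ge(1-\gamma)^{-1}$ such that
\begin{equation}\label{eq:K}
\|Q^*\|\le K,\qquad \|Q_t\|\le K,\qquad \|F_{t,k}(Q_t)\|\le K\qquad\text{for all }t,k.
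\end{equation}
Also, by Assumption~\ref{a2}(ii),
\begin{equation}\label{eq:m}
m_n^2\sim\frac{n^{1-\beta}}{B(1-\beta)} .
\end{equation}
The following lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:rate}
Under Assumptions~\ref{a1}(i) and \ref{a2}, $\|\Delta_t\|=O\bigl(t^{-(\rho+\beta)/2}\log t\bigr)$ almost surely. In particular, $Q_t\to Q^*$ almost surely.
\end{lemma}

\begin{proof}[Proof of Claim 1]
Put $w_t=1/\eta_t$ and $w_0=0$. By \eqref{eq:rec} and summation by parts,
\[
\sum_{t=1}^n\{\zeta_t-H(Q_t)\}
=\sum_{t=1}^nw_t(\Delta_{t+1}-\Delta_t)
=w_n\Delta_{n+1}-\sum_{t=1}^n(w_t-w_{t-1})\Delta_t .
\]
We have $0\le w_t-w_{t-1}\le w_t/t$, because $(1-1/t)^\rho\ge1-1/t$. Let $b=(1-\beta)/2>0$. Since $\rho<1$, Lemma~\ref{lem:rate} gives $w_t\|\Delta_t\|=O(t^{(\rho-\beta)/2}\log t)=o(t^b)$ almost surely. The right side above is therefore $o(n^b)+\sum_{t\le n}o(t^{b-1})=o(n^b)$, which is $o(m_n)$ by \eqref{eq:m}.
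\end{proof}

\begin{proof}[Proof of Claim 2]
The martingale differences $\zeta_t/m_T$ are bounded by $2K/m_T\to0$. The map $Q\mapsto\Sigma(Q)$ is continuous by bounded convergence, so $\Sigma(Q_t)\to\Sigma$ almost surely. The averages of this sequence with weights $B_t^{-1}$ have the same limit, since the weights have infinite sum. For $r>0$ and $n=\lfloor rT\rfloor$, \eqref{eq:rec} and \eqref{eq:m} now give, almost surely,
\[
\frac1{m_T^2}\sum_{t=1}^n\E_t\zeta_t\zeta_t^\top
=\frac{m_n^2}{m_T^2}\cdot\frac1{m_n^2}\sum_{t=1}^n\frac{\Sigma(Q_t)}{B_t}
\longrightarrow r^{1-\beta}\Sigma .
\]
The martingale FCLT proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:rate} and \eqref{eq:linear}, almost surely $H(Q_t)=G\Delta_t$ for all but finitely many $t$. Claim 1 therefore gives $\sum_{t\le n}(G\Delta_t-\zeta_t)=o(m_n)$. As $m_n$ increases to infinity,
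\[
\frac1{m_T}\max_{n\le T}\Bigl\|\sum_{t=1}^n(G\Delta_t-\zeta_t)\Bigr\|\longrightarrow0\quad\text{almost surely}.
\]
By Claim 2, $\widehat M\Rightarrow G^{-1}\Sigma^{1/2}M_\beta$. This Gaussian process has the same covariance, and hence the same law, as $\Omega^{1/2}M_\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rs}}\label{app:rs}

We have $Tm_T^{-1}\{\bar Q_T(j)-Q^*(j)\}=\widehat M_j(1)$ and
\[
\widehat V_{T,j}=\frac1T\sum_{n=1}^T\Bigl\{\widehat M_j\Bigl(\frac nT\Bigr)-\frac nT\widehat M_j(1)\Bigr\}^2 .
\]
Along any sequence of paths converging uniformly to a continuous path, these Riemann sums converge to the corresponding integral. By Theorem~\ref{thm:main}, $\widehat M_j\Rightarrow\Omega_{jj}^{1/2}W$. The limiting integral is almost surely positive, because $W$ is almost surely not linear. The extended continuous mapping theorem applies to the ratio, and $\Omega_{jj}^{1/2}$ cancels. \qed

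\section{Proof of Lemma~\ref{lem:rate}}\label{app:lemma}

Let $\lambda_t=c\,t^{(\rho+\beta)/2}$ with $c=1/(2K\sqrt\eta)$, and put $Y_t=\lambda_t\Delta_t$. We show that $\E e^{\|Y_t\|}$ is bounded. Fix $\theta\in(\gamma,1)$. Since $0<\rho<1$, there is a $t_0$ such that $\eta_t\le1$ and $1/t\le(\theta-\gamma)\eta_t$ for all $t\ge t_0$. Below, $t\ge t_0$, $i$ is a coordinate, and $\sigma\in\{-1,1\}$.

Write $\Delta_{t+1}=X_t+\eta_t\zeta_t$, where $X_t=(1-\eta_t)\Delta_t+\eta_t(\cT Q_t-Q^*)$. By contraction, $\|\cT Q_t-Q^*\|\le\gamma\|\Delta_t\|$, and so $\|X_t\|\le\|\Delta_t\|$. Since $(\rho+\beta)/2<1$, we also have $0\le\lambda_{t+1}-\lambda_t\le\lambda_t/t$. Hence
\[
\sigma\lambda_{t+1}X_t(i)
\le\sigma\lambda_tX_t(i)+\frac{\|Y_t\|}{t}
\le(1-\eta_t)\,\sigma Y_t(i)+\eta_t\,\theta\|Y_t\| .
\]
Given the past, $\zeta_t(i)$ is the centered mean of $B_t$ independent variables in $[-K,K]$, by \eqref{eq:K}. Our choice of $c$ gives $K^2\eta_t\lambda_{t+1}^2\le4K^2\eta_t\lambda_t^2=t^\beta\le B_t$, so Hoeffding's lemma yields
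\[
\E_t\,e^{\sigma\lambda_{t+1}\eta_t\zeta_t(i)}
\le\exp\Bigl(\frac{K^2\eta_t^2\lambda_{t+1}^2}{2B_t}\Bigr)\le e^{\eta_t/2}.
\]
The last two displays and the convexity of the exponential function give
\begin{equation}\label{eq:step}
\E\,e^{\sigma Y_{t+1}(i)}
\le e^{\eta_t/2}\Bigl\{(1-\eta_t)\,\E\,e^{\sigma Y_t(i)}+\eta_t\,\E\,e^{\theta\|Y_t\|}\Bigr\}.
\end{equation}

As $\theta<1$, we can choose $L\ge e^{2K\lambda_{t_0}}$ with $(2DL)^\theta\le L/2$. We prove by induction that $\E e^{\sigma Y_t(i)}\le L$ for all $i$ and $\sigma$. This holds at $t_0$ by \eqref{eq:K}. If it holds at $t$, then
\[
\E\,e^{\|Y_t\|}\le\sum_{i,\sigma}\E\,e^{\sigma Y_t(i)}\le2DL,
\]
and Jensen's inequality gives $\E e^{\theta\|Y_t\|}\le(2DL)^\theta\le L/2$. The right side of \eqref{eq:step} is then at most $e^{\eta_t/2}(1-\eta_t/2)L\le L$, which completes the induction.

By Markov's inequality, $\mathbb P(\|Y_t\|>2\log t)\le2DL/t^2$. The Borel--Cantelli lemma shows that almost surely $\|\Delta_t\|\le2\lambda_t^{-1}\log t$ for all large $t$. \qed

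\section{Additional Results}\label{app:one}

This appendix is not needed for Theorem~\ref{thm:main}. It treats the variant in which step $t$ updates a single pair, chosen independently of everything else from a distribution $\mu$ with $\mu_*=\min_i\mu_i>0$. Let $J_t$ be the diagonal $0$--$1$ matrix that selects this pair, so that
\[
Q_{t+1}=Q_t+\eta_tJ_t(\widehat{\cT}_tQ_t-Q_t).
\]

\begin{theorem}
Let Assumptions~\ref{a1} and \ref{a2} hold with $\beta<\rho$, as is the case whenever $\beta<2\rho-1$. Then the conclusion of Theorem~\ref{thm:main} holds for this variant, with $\Sigma$ replaced by $\diag(\Sigma_{ii}/\mu_i)$.
\end{theorem}

\begin{proof}
The bounds \eqref{eq:K} hold as before. With $U=\diag(\mu_i)$,
\[
\Delta_{t+1}=\Delta_t-\eta_tUH(Q_t)+\eta_t\xi_t,
\qquad
\xi_t=J_t\zeta_t-(J_t-U)H(Q_t),
\]
and the $\xi_t$ are bounded martingale differences. Apply Hoeffding's lemma first to the batch and then to $J_t$. Since $\|H(Q_t)\|\le2\|\Delta_t\|$, this gives
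\[
\E_t\,e^{u\xi_t(i)}\le\exp\Bigl(\frac{u^2K^2}{2B_t}+\frac{u^2\|\Delta_t\|^2}{2}\Bigr).
\]
In Appendix~\ref{app:lemma}, take $c=\sqrt{\mu_*}/(2K\sqrt\eta)$ and $X_t=\Delta_t-\eta_tUH(Q_t)$. For $u=\sigma\lambda_{t+1}\eta_t$, the exponent above is at most $\mu_i\eta_t/2+4K\eta_t^2\lambda_t\|Y_t\|$. Because $\beta<\rho$, we have $\eta_t\lambda_t\to0$. We may thus enlarge $t_0$ so that $1/t+4K\eta_t^2\lambda_t\le(\theta-\gamma)\mu_*\eta_t$ for $t\ge t_0$. Then \eqref{eq:step} holds with $\mu_i\eta_t$ in place of $\eta_t$, and the same induction proves Lemma~\ref{lem:rate}.

Summation by parts gives Claim 1 with $U^{-1}\xi_t$ in place of $\zeta_t$. The two terms of $\xi_t$ are conditionally uncorrelated, so
\[
B_t\,\E_t\xi_t\xi_t^\top=\diag\bigl(\mu_i\Sigma(Q_t)_{ii}\bigr)+O\bigl(B_t\|\Delta_t\|^2\bigr)\longrightarrow\diag(\mu_i\Sigma_{ii})
\]
almost surely, by Lemma~\ref{lem:rate}. Hence Claim 2 holds for $U^{-1}\xi_t$ with covariance $\diag(\Sigma_{ii}/\mu_i)$, and the last step of Appendix~\ref{app:main} is unchanged.
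\end{proof}

\end{document}
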